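\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb R}
\newcommand{\M}{\mathcal M}
\newcommand{\g}{\mathfrak g}
\newcommand{\ii}{\mathrm i}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{When state lifting scales linearly:\\ a trichotomy for tensor train polynomial optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
State lifting bounds the minimum of a tensor train polynomial in $n$ variables by semidefinite programs whose size, at a fixed relaxation order, is linear in $n$. We determine how the order must grow with $n$ to keep a fixed accuracy. For trains with bounded partial products and cores in a given algebraic format, exactly three behaviors occur. The required order is bounded, or $(\log n)^{\Theta(1)}$, or $n^{\Theta(1)}$, and two identities on the idempotent matrices of the format decide which. In particular, one order suffices for all chain lengths in the canonical polyadic format and in quantum control. Controlled Markov chains need polylogarithmic order with two states and polynomial order with three.
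\end{abstract}

\section{Introduction}

The \emph{moment-SOS (sums of squares) hierarchy} \cite{Las} bounds the minimum of a polynomial by semidefinite programs indexed by an order $k$. Balada Gaggioli, Henrion and Korda \cite{BHK} adapted it to tensor train polynomials
\begin{equation}\label{eq:tt}
p(x)=h^\top P_n(x_n)\cdots P_1(x_1)\,s_0,\qquad P_i(x_i)\in\R^{r\times r},
\end{equation}
by treating the states $s_i=P_i(x_i)s_{i-1}$ as variables. At fixed order and rank, their chordal and push-forward hierarchies have size linear in $n$. They prove convergence for each fixed $p$ and report computations with $n=1000$ and $k=3$. Related liftings apply to canonical polyadic (CP) polynomials \cite{LRPOP} and to coupling constraints \cite{BG}.

Linear size at a fixed order does not imply linear size at a fixed accuracy. Consecutive stages agree only on finitely many moments, and the resulting errors can accumulate along the chain. The scalability of the method thus depends on whether a single order can serve chains of every length.

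The available estimates leave this open. The degree bounds for correlative sparsity in \cite{KMR} grow with the number of cliques. The optimal rates in $k$ announced in \cite{Opt} concern dense hierarchies and have constants that depend on the instance. The linear programs of \cite{BM} have size linear in $n$ when each constraint may be violated by a fixed tolerance, but violations of the $n$ lifting equations can again add up.

\paragraph{Contribution}
We answer the question for every \emph{format} $\M$, meaning the closure of a connected algebraic matrix group containing the scalars. Examples are the diagonal matrices, the triangular matrices, any unital matrix algebra, and the multiples of unitary matrices. Let $E$ range over the idempotents of $\M$ and $A,B$ over $\M$. Theorem \ref{thm:main} gives the following worst-case orders, for a small fixed error and trains with bounded partial products.
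\begin{center}
\begin{tabular}{lll}
type & condition & required order\\ \hline
I & $EA=AE$ always & independent of $n$\\
II & not type I, but $EABE=EAEBE$ always & between $\log n$ and $(\log n)^{O(1)}$\\
III & otherwise & between $\sqrt n$ and $n\log n$
\end{tabular}
\end{center}
In type I the error is $O(\log^4k/k^2)$ uniformly in $n$. For CP polynomials we also make the dependence on the rank and on the conditioning explicit (Theorem \ref{thm:cp}).

The upper bounds come from factorizing $e^{\ii tp}$ through Hilbert spaces. The relevant norm is the Haagerup tensor norm, known from multidimensional Schur multipliers \cite{JTT} and from multipliers on groups \cite{Pis}. Deriving a functional calculus from the growth of exponentials is a classical idea; see \cite{Dix}. Our use of Ramsey's theorem to find idempotents is borrowed from semigroup theory \cite{Sim}. The upper bound in type III adapts the John ellipsoid argument of \cite{Bar,PJ}. Classifications by monoid properties are known for other complexity measures, such as the quantum query complexity of regular languages \cite{AGS}.

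\paragraph{Outline}
Section \ref{sec:formats} introduces formats. Section \ref{sec:hier} recalls the hierarchies and states the main theorem. Section \ref{sec:cert} turns factorizations into SOS certificates. Sections \ref{sec:conv} and \ref{sec:lower} prove the upper and lower bounds, and Section \ref{sec:appl} gives applications.

\paragraph{Notation}
Vectors carry the Euclidean norm and matrices the operator norm. For an interval $J=\{i,\dots,j\}$ we write $P_J=P_j(x_j)\cdots P_i(x_i)$, with $P_\emptyset=I$. The positive constants $C,c$ may change from line to line. They may depend on the format and on the parameters $M,d$ below, but not on $n$, $k$, $\varepsilon$ or the train.

\section{Tensor train formats}\label{sec:formats}

A \emph{format} is the closure $\M$ in $\R^{r\times r}$ of a Zariski-connected real algebraic group $G\subset GL_r(\R)$ that contains the nonzero scalar matrices. It is closed under products. Its linear span is the associative algebra generated by the Lie algebra $\g$ of $G$. The \emph{type} of $\M$ is defined by the table above. Type III means that $EA(I-E)BE\ne0$ for some idempotent $E\in\M$ and some $A,B$ in $\M$, or equivalently in its span.

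We minimize \eqref{eq:tt} over $K=K_1\times\dots\times K_n$ and call the minimum $p^*$. As in the examples of \cite{BHK}, each $K_i$ is the interval $[-1,1]$ with constraint $g_i=1-x_i^2\ge0$, the unit circle (with $g_i=1$), or an arc cut from it by an affine constraint $g_i\ge0$. The cores $P_i$ have degree at most $d$. The train is \emph{in the format} $\M$ if $P_i(K_i)\subset\M$ for all $i$. It is \emph{$M$-stable} if $\|h\|,\|s_0\|\le1$ and $\|P_J\|\le M$ on $K$ for every interval $J$.

\subsection{Examples}

Commutative algebras have type I. These include the diagonal matrices, which give CP polynomials. The multiples of rotations, of unitary matrices, of rigid motions and of unipotent triangular matrices also generate formats of type I. In each of these, all eigenvalues of an element have the same modulus, so the only idempotents are $0$ and $I$.

The triangular $2\times2$ matrices have type II. They have noncentral idempotents, while $EA(I-E)$ and $(I-E)BE$ are strictly triangular and so have product zero.

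The full $2\times2$ matrices and the triangular $3\times3$ matrices have type III. Take $E=\operatorname{diag}(1,0)$ and $E=\operatorname{diag}(1,0,1)$, respectively.

\subsection{Idempotents}

A \emph{grading} is a decomposition $\R^r=W_0\oplus W_1\oplus\cdots$ such that the matrix $\lambda(a)$ acting on $W_j$ by $a^j$ belongs to $G$ for all $a>0$. Then $E=\lambda(0)$ is an idempotent of $\M$ with image $W_0$. Moreover $\g=\bigoplus_{j\in\mathbb Z}\g_j$, where $\g_jW_l\subset W_{l+j}$. The next lemma uses standard arguments on algebraic monoids; compare \cite{Put}.

\begin{lemma}\label{lem:struct}
\begin{enumerate}
\item[(a)] If $\M$ is not of type I, there are a grading, an integer $j>0$, and either $Y\in\g_j$ with $YE\ne0$ or $X\in\g_{-j}$ with $EX\neq0$.
\item[(b)] If $\M$ is of type III, there are a grading, an integer $j>0$, and $X\in\g_{-j}$, $Y\in\g_j$ with $EXYE\ne0$.
\item[(c)] If $\M$ is not of type III, each irreducible subquotient $\pi$ of $\R^r$ has a basis in which every $\pi(A)$, $A\in\M$, is a scalar $\chi(A)\ge0$ times an orthogonal matrix.
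\end{enumerate}
\end{lemma}

\begin{proof}
We first show that every idempotent $E\in\M$ is a limit of idempotents of gradings. Let $A_\nu\in G$ tend to $E$. The hyperbolic part of $A_\nu$ in the real Jordan decomposition lies in a split torus of $G$, and all maximal split tori are conjugate in $G$ \cite[Thm.~20.9]{Bor}. So this part is $U_\nu\exp(H_\nu)U_\nu^{-1}$, with $U_\nu\in G$ and $H_\nu$ in the Lie algebra of one fixed split torus. Diagonalize that torus, with integral weights $\alpha_1,\dots,\alpha_r$.

Along a subsequence, $\alpha_l(H_\nu)\to0$ for $l$ in some set $Z$, and $\alpha_l(H_\nu)\to-\infty$ for $l\notin Z$. The distance from $H_\nu$ to the rational subspace $\bigcap_{l\in Z}\ker\alpha_l$ tends to zero. This subspace therefore contains a lattice point at which all other weights are positive, and that point defines a grading $\lambda$. The idempotent $U_\nu\lambda(0)U_\nu^{-1}$ of the conjugate grading is the spectral projection of $A_\nu$ for its eigenvalues near $1$. It converges to $E$.

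Violating either identity is an open condition on $E$. In (a) and (b) we may thus assume that the violating idempotent is $E=\lambda(0)$.

(a) The matrix $E$ commutes with $\g_0$, and $E\g_j=0=\g_{-j}E$ for $j>0$. Since $E$ does not commute with $\g$, the claim follows.

(b) Suppose that all the products $EXYE$ vanish. Consider the ideal $\mathfrak n=\sum_{j\ne0}\g_j+\sum_{j>0}[\g_{-j},\g_j]$. Its homogeneous elements of degree at most zero annihilate $W_0$, because $[X,Y]E=EXYE$. By the Poincar\'e--Birkhoff--Witt theorem, a nonempty product $U$ of elements of $\mathfrak n$ is a sum of nonempty products of homogeneous elements with nonincreasing degrees. Hence $EUE=0$.

Now let $A,B$ be products of homogeneous elements of $\g$. If $(I-E)BE\ne0$, then $B$ has positive degree and $EA(I-E)BE=EABE$. Moving the factors from $\g_0$ to the right writes $AB$ as a sum of terms $UU_0$, with $U$ as above and $U_0$ commuting with $E$. Thus $EABE=0$, contradicting the choice of $E$.

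(c) Suppose that $\g$ contains an $\mathfrak{sl}_2(\R)$-triple $X,Y,H=[X,Y]$, and let $w>0$ be the largest eigenvalue of $H$. Then $\lambda(a)=a^{wI-H}$ is a grading with $EX(I-E)YE=wE\ne0$, so $\M$ has type III. Hence a Levi subalgebra of $\g$ is compact.

By irreducibility, $\pi(\g)$ is the sum of a compact semisimple algebra and its center. By Schur's lemma the center lies in a copy of $\R$ or $\mathbb C$. So the identity component of $G$ acts by positive multiples of a compact group, and it preserves an inner product up to scale. This algebraic condition extends to $\M$.
\end{proof}

\begin{lemma}\label{lem:ramsey}
Let $\mathcal C$ be a compact set of matrices containing no idempotent. There is $L$ such that no matrices $A_1,\dots,A_L$ have all their products $A_j\cdots A_{i+1}$, $0\le i<j\le L$, in $\mathcal C$.
\end{lemma}

\begin{proof}
The quantity $\|A^2-A\|$ is bounded below on $\mathcal C$. We can therefore partition $\mathcal C$ into finitely many small sets, none of which contains $A$, $B$ and $BA$. Color each pair $i<j$ by the set containing $A_j\cdots A_{i+1}$. There is no monochromatic triangle, so Ramsey's theorem bounds $L$.
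\end{proof}

\section{State-lifting hierarchies}\label{sec:hier}

The push-forward relaxation of order $k$ in \cite{BHK} has one moment sequence of degree $2k$ in $(s_{i-1},x_i)$ for each stage. It imposes the moment and localizing conditions for $K_i$ and for a ball containing the states. It equates the moments of $P_i(x_i)s_{i-1}$ with those of $s_i$ at the next stage, as far as the degree allows. The chordal relaxation uses the cliques $(s_{i-1},x_i,s_i)$ and the equations $s_i=P_i(x_i)s_{i-1}$.

For $M$-stable trains we take balls of radius $M$. We write $p_k\le p^*$ for the moment or SOS value of either relaxation. All results hold for each of these four values, because we use only the following two facts.

\medskip
\noindent\textbf{Certificates.} Let $V_0,\dots,V_n\in\R[s]$ have degree at most $2\ell$. Suppose that $h^\top s-V_n(s)$ is SOS and that
\begin{equation}\label{eq:cert}
V_i(P_i(x_i)s)-V_{i-1}(s)=\sigma_{i,0}(s,x_i)+g_i(x_i)\sigma_{i,1}(s,x_i)
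\end{equation}
with SOS polynomials of degree at most $2(d+1)\ell$, modulo the circle equation if there is one. Then $p_k\ge V_0(s_0)$ for $k>(d+1)\ell$. Indeed, the $V_i$ give a feasible point of the push-forward dual. For the chordal dual one adds the terms $V_i(s_i)-V_i(P_is_{i-1})$, which are combinations of the lifting equations within the degree bound.

\medskip
\noindent\textbf{Pseudo-trajectories.} Start from $s_0$ and run the dynamics with random controls $x_i\in K_i$ that may depend on the state. Between two steps, allow a \emph{swap}, which replaces the law of the state by another law with the same moments up to degree $2k$. If all states stay in the ball, the joint laws at the stages are feasible for both moment relaxations. Hence $p_k\le\mathbb E\,h^\top s_n$.

\subsection{Main theorem}

Let $k(n,\varepsilon)$ be the least order at which $p^*-p_k\le\varepsilon$ for every $M$-stable train in the format $\M$ with at most $n$ cores of degree at most $d$.

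\begin{theorem}\label{thm:main}
Let $\M$ be a format. For $n\ge2$ and $0<\varepsilon\le1/2$,
\[
\begin{array}{lrcl}
\text{type I:}&&k(n,\varepsilon)&\le C\varepsilon^{-1/2}\log^2(1/\varepsilon),\\[2pt]
\text{type II:}&c\log n\le&k(n,\varepsilon)&\le\varepsilon^{-1/2}\log^C(n/\varepsilon),\\[2pt]
\text{type III:}&c\sqrt n\le&k(n,\varepsilon)&\le C\varepsilon^{-1/2}\,n\log(n/\varepsilon).
\end{array}
\]
The upper bounds hold for all $M,d\ge1$. The lower bounds hold for $M\ge M_0$, $d\ge d_0$ and $\varepsilon\le\varepsilon_0$, where $M_0,d_0,\varepsilon_0>0$ depend only on $\M$.
\end{theorem}

\subsection{Complexity}

The relaxations have $\Theta(n)$ semidefinite blocks of size $k^{\Theta(r)}$. At a small fixed accuracy, their worst-case size is therefore $\Theta(n)$ in type I, $n(\log n)^{\Theta(1)}$ in type II, and $n^{1+\Theta(1)}$ in type III. State lifting scales linearly on a format if and only if its idempotents are central.

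\section{Certificates from factorizations}\label{sec:cert}

For $\Omega\subset K$ and $f:\Omega\to\mathbb C$, define
\[
\|f\|_{H(\Omega)}=\inf\Big\{\|\eta\|\,\|\xi\|\prod_{i=1}^n\sup_{x_i\in K_i}\|B_i(x_i)\|\ :\ f(x)=\langle\eta,B_n(x_n)\cdots B_1(x_1)\xi\rangle\text{ on }\Omega\Big\}.
\]
Here the $B_i(x_i)$ are operators between Hilbert spaces, with arbitrary dependence on $x_i$. By transposition they may equally be composed in the opposite order. We abbreviate $\|f\|_H=\|f\|_{H(K)}$.

Tensor products show that this norm is submultiplicative, and direct sums show that it is countably subadditive. For a function of one $x_i$ it is at most the supremum of $|f|$. If disjoint sets $\Omega_\alpha$ cover $\Omega$, then
\begin{equation}\label{eq:cases}
\|f\|_{H(\Omega)}\le\sum_\alpha\|1_{\Omega_\alpha}\|_H\,\|f\|_{H(\Omega\cap\Omega_\alpha)}.
\end{equation}

\subsection{From factorizations to sums of squares}

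We use the matrix Markov--Luk\'acs and Fej\'er--Riesz theorems \cite{DS,Ros}. A symmetric polynomial matrix of degree at most $2D$ that is positive semidefinite on $K_i$ equals $S_0^\top S_0+g_iS_1^\top S_1$, modulo the circle equation if there is one, for polynomial matrices $S_0,S_1$ of degree at most $D$. The case of an arc reduces to that of an interval by the tangent half-angle substitution. Let $T_\ell$ be the Chebyshev polynomial of degree $\ell$.

\begin{proposition}\label{prop:transfer}
Let $p$ be any tensor train with values in $[p^*,p^*+R]$ on $K$, and put $q(y)=T_\ell(2(y-p^*)/R-1)$. Let $N\ge2$ satisfy $N>\|q(p)\|_H$, and suppose that $\theta=\log(2N)/\ell\le1$. Then
\[
p^*-p_k\le R\theta^2\qquad\text{for }k>(d+1)\ell .
\]
\end{proposition}

\begin{proof}
Let $z(s)$ be the vector of monomials of degree at most $\ell$. Since the dynamics are linear, $z(P_i(x_i)s)=A_i(x_i)z(s)$ with $\deg A_i\le d\ell$. Write $q(h^\top s)=b^\top z(s)$. Let $\mathcal R_i$ be the span of the vectors $z(s_i)$ over all reachable states $s_i$.

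Factorize $q(p)$ with contractions $B_i$, $\|\eta\|=1$ and $\|\xi\|<N$. Let $\mathcal N_i$ be the closed subspace of all $\zeta$ for which $\langle\eta,B_n\cdots B_{i+1}\zeta\rangle$ vanishes identically. The assignment $z(s_i)\mapsto B_i\cdots B_1\xi+\mathcal N_i$ extends linearly to $\mathcal R_i$, because $q(p)$ is linear in $z(s_i)$ for fixed $x_{i+1},\dots,x_n$. Pulling back the quotient norms gives Hilbertian seminorms $|\cdot|_i$ on $\mathcal R_i$ with
\[
|A_i(x_i)v|_i\le|v|_{i-1},\qquad |b^\top v|\le|v|_n,\qquad |z(s_0)|_0<N.
\]

Fix $\delta>0$. We construct positive semidefinite quadratic forms $Q_i$ on the whole space with $Q_i\le(1+\delta)^{n-i}|\cdot|_i^2$ on $\mathcal R_i$. Start with $Q_n(v)=(b^\top v)^2$. For $v=v'+v''$ with $v'\in\mathcal R_{i-1}$ and $v''\perp\mathcal R_{i-1}$, and a large enough number $\Gamma_i$,
\begin{align*}
Q_i(A_iv)&\le(1+\delta)Q_i(A_iv')+(1+\delta^{-1})Q_i(A_iv'')\\
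&\le(1+\delta)^{n-i+1}|v'|_{i-1}^2+\Gamma_i\|v''\|^2=:Q_{i-1}(v)
\end{align*}
on $K_i$. For small $\delta$ we have $Q_0(z(s_0))\le N^2$.

Put $u_0=\cosh\theta$, $\alpha=(u_0-1)/(N^2-1)$ and
\[
V_i(s)=p^*-\tfrac R2\big(u_0-1+\alpha Q_i(z(s))\big).
\]
The matrix $Q_{i-1}-A_i^\top Q_iA_i$ is positive semidefinite on $K_i$, so the theorem quoted above gives \eqref{eq:cert}.

With $u=2(h^\top s-p^*)/R-1$ we have $h^\top s-V_n=\frac R2(u+u_0+\alpha T_\ell(u)^2)$. This is nonnegative for $u\ge-u_0$. For $u<-u_0$, note that $T_\ell^2$ is convex on $[1,\infty)$, with $T_\ell(1)=1$ and $T_\ell(u_0)\ge N$. Hence $\alpha T_\ell(u)^2\ge|u|-1$, and the expression is again nonnegative. Being univariate, it is SOS. Finally,
$V_0(s_0)\ge p^*-\frac{3R}2(\cosh\theta-1)\ge p^*-R\theta^2$.
\end{proof}

\subsection{Functional calculus}

\begin{lemma}\label{lem:calc}
Let $0<\delta\le R$. Let $f_1,\dots,f_m$ be real functions on $\Omega$, each with values in an interval of length $R$. Suppose that
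\[
\|e^{\ii tf_j}\|_{H(\Omega)}\le A\exp(|\delta t|^{1/3})\qquad\text{for all real }t.
\]
If $F$ is holomorphic with $|F|\le1$ on the product of the complex $\delta$-neighborhoods of these intervals, then $\|F(f_1,\dots,f_m)\|_{H(\Omega)}\le(CAR/\delta)^m$, with $C$ absolute.
\end{lemma}

\begin{proof}
In each variable, multiply $F$ by a Gevrey cutoff that equals $1$ on the interval, is supported within $\delta/2$ of it, and has $a$-th derivative at most $C(C/\delta)^aa!^2$. By Cauchy's estimates the product $\tilde F$ satisfies $|\partial^\alpha\tilde F|\le\prod_jC(C/\delta)^{\alpha_j}\alpha_j!^2$.

Expand $\tilde F$ in a Fourier series with frequencies $t\in(R^{-1}\mathbb Z)^m$. Integration by parts, with $\alpha_j$ of order $|\delta t_j|^{1/2}$, bounds the coefficients by $\prod_jC\exp(-c|\delta t_j|^{1/2})$. The norm is therefore at most
\[
\Big(CA\sum_{t\in R^{-1}\mathbb Z}\exp\big(|\delta t|^{1/3}-c|\delta t|^{1/2}\big)\Big)^m\le(CAR/\delta)^m.\qedhere
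\]
\end{proof}

The polynomial $T_\ell$ is bounded by an absolute constant within distance $2/\ell^2$ of $[-1,1]$. In Proposition \ref{prop:transfer} we can thus take
\begin{equation}\label{eq:N}
N=C\ell^2\,\sup_{t\in\R}\ \|e^{\ii tp}\|_H\exp\big(-|Rt/\ell^2|^{1/3}\big).
\end{equation}
It remains to bound the growth of $\|e^{\ii tp}\|_H$. The simplest case is that of a product with bounded inverse.

\begin{lemma}\label{lem:inv}
Let $\mathcal C\subset GL_r(\R)$ be compact, and suppose that $P_J\in\mathcal C$ on $\Omega$. Then every entry $f$ of $P_J$ satisfies $\|e^{\ii tf}\|_{H(\Omega)}\le(2+|t|)^C$, where $C$ depends only on $\mathcal C$.
\end{lemma}

\begin{proof}
Use the Sobolev space of order $r^2$ on $GL_r(\R)$ for a left-invariant metric. The operators $F\mapsto F(P_i(x_i)\,\cdot)$ are unitary. If $P_i(x_i)$ is singular, which does not happen on $\Omega$, use the zero operator. Evaluation at $I$ is bounded, so $\|F(P_J)\|_{H(\Omega)}\le C\|F\|$. Apply this to the exponential of the matrix entry times a fixed cutoff equal to $1$ on $\mathcal C$.
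\end{proof}

\section{Convergence}\label{sec:conv}

Throughout this section the train is $M$-stable, so we may take $R=2M$.

\subsection{Formats of type I}

\begin{proposition}\label{prop:I}
In type I, $\|e^{\ii tp}\|_H\le\exp(C\log^2(2+|t|))$ for all $n$ and $t$.
\end{proposition}

By \eqref{eq:N}, this gives $\theta\le C\log^2(2\ell)/\ell$ in Proposition \ref{prop:transfer}, and hence the first line of Theorem \ref{thm:main}.

\begin{proof}
The idempotents are central. So $\R^r$ is a direct sum of invariant subspaces, on each of which every idempotent acts as $0$ or $I$. The polynomial $p$ splits accordingly, and by submultiplicativity it suffices to treat one such subspace $W$. We restrict all matrices to $W$. By Lemma \ref{lem:struct}(c) we may take them block upper triangular, with $l$-th diagonal block equal to $\chi_l$ times an orthogonal matrix.

\textbf{Loss of volume forces contraction.} Let $\mathbb B$ be the unit ball of $W$. Let $\mathcal K_i$ be the convex hull of all sets $P_i\cdots P_{j+1}\mathbb B$, over $0\le j\le i$ and all controls, and let $v_i$ be its volume. Then $\mathbb B\subset\mathcal K_i\subset C\mathbb B$ and $P_i\mathcal K_{i-1}\subset\mathcal K_i$. Define
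\[
\tau_i(x_i)=1-|\det P_i(x_i)|\,v_{i-1}/v_i\in[0,1],\qquad\tau(J)=\sum_{i\in J}\tau_i .
\]
We have $|\det P_J|\le Ce^{-\tau(J)}$, and we claim that
\begin{equation}\label{eq:decay}
\|P_J\|\le Ce^{-c\tau(J)}.
\end{equation}

Suppose that $\|P_J\|>1/2$. By stability, the product over every subinterval has norm at least a constant $c_0>0$. Cut $J$ into at least $c\tau(J)-1$ pieces, so that the product over any run of consecutive pieces has determinant at most $1/2$ in modulus. All these products lie in the compact set
\[
\{A\in\M:\ \|A\|\le M,\ \|A|_W\|\ge c_0,\ |\det(A|_W)|\le1/2\},
\]
which contains no idempotent. Lemma \ref{lem:ramsey} bounds the number of pieces. So there is a constant $L$ such that $\tau(J)\ge L$ implies $\|P_J\|\le1/2$. Cutting an arbitrary interval into pieces with $L\le\tau\le L+1$ and a remainder proves \eqref{eq:decay}.

\textbf{Change of bases.} Let $\Sigma_i$ be the average of $ss^\top$ over $\mathcal K_i$. If $P_i$ is invertible, then $P_i\Sigma_{i-1}P_i^\top$ is the average over a subset of relative volume $1-\tau_i$. Hence $P_i\Sigma_{i-1}P_i^\top=\Sigma_i+O(\tau_i)$. This also holds for singular $P_i$, where $\tau_i=1$.

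Write $\Sigma_i=U_iU_i^\top$ with $U_i$ upper triangular. Both $U_i$ and $U_i^{-1}$ are bounded. The block triangular matrix $\hat P=U_i^{-1}P_iU_{i-1}$ satisfies $\hat P\hat P^\top=I+O(\tau_i)$. Its off-diagonal blocks are therefore $O(\tau_i)$: for small $\tau_i$ use $\hat P^\top=\hat P^{-1}+O(\tau_i)$, and otherwise use boundedness.

Let $\gamma_{l,i}$ be the supremum of $\chi_l(P_J)e^{c\tau(J)}$ over all controls and all intervals $J$ ending at $i$, including the empty one. By \eqref{eq:decay}, $1\le\gamma_{l,i}\le C$. Also $\chi_l(P_i)e^{c\tau_i}\gamma_{l,i-1}\le\gamma_{l,i}$. Multiply $U_i$ on the right by a block diagonal matrix, so that its $l$-th diagonal block becomes $\delta^l\gamma_{l,i}I$. In the resulting bases, the diagonal blocks of $P_i$ have norm at most $e^{-c\tau_i}$ and the other blocks are $O(\delta\tau_i)$. Fixing a small $\delta$ and decreasing $c$, we obtain
\begin{equation}\label{eq:gauge}
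\|P_i\|\le e^{-c\tau_i},\qquad|\det P_i|=(1-\tau_i)\,w_i/w_{i-1},
\end{equation}
with numbers $w_i\in[1/C,C]$ independent of the controls. We work in these bases, scaled so that $\|s_0\|\le1$ and $\|h\|\le C$. In particular $\|p\|_H\le C$.

\textbf{A space of test functions.} With $c$ as in \eqref{eq:gauge}, let $\beta=c/(4r)$, and let $m_0\ge1/c$ be a large constant integer. On smooth functions on $\mathbb B$ whose derivatives of order less than $m_0$ vanish at $0$, consider the Hilbertian norm
\[
\|F\|^2=\sum_{m\ge m_0}e^{-\beta m^2}\int_{\mathbb B}|D^mF|^2 .
\]
Derivative tensors carry the Hilbert--Schmidt norm. The Sobolev inequality gives
\begin{equation}\label{eq:sob}
\sup_{\mathbb B}|D^mF|^2\le C\sum_{j=0}^r\int_{\mathbb B}|D^{m+j}F|^2,
\end{equation}
with $C$ independent of $m$. By Taylor's formula, point evaluations are uniformly bounded.

We claim that $\|F\circ P_i\|^2\le(w_{i-1}/w_i)\|F\|^2$. If $\tau_i\le1/2$, a change of variables gives, for $m\ge m_0$,
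\[
\int_{\mathbb B}|D^m(F\circ P_i)|^2\le\frac{e^{-2mc\tau_i}}{1-\tau_i}\,\frac{w_{i-1}}{w_i}\int_{\mathbb B}|D^mF|^2\le\frac{w_{i-1}}{w_i}\int_{\mathbb B}|D^mF|^2 .
\]
If $\tau_i>1/2$, the left side is at most $Ce^{-cm}\sup|D^mF|^2$. Apply \eqref{eq:sob}, together with $e^{-\beta m^2}\le Ce^{cm/2}e^{-\beta(m+j)^2}$ for $j\le r$. This gives $\|F\circ P_i\|^2\le Ce^{-cm_0/2}\|F\|^2$, which proves the claim for large $m_0$.

The factors $w_{i-1}/w_i$ telescope. Composition with the cores, followed by evaluation at $s_0$, therefore gives $\|F(s_n)\|_H\le C\|F\|$ for every $n$.

Take for $F$ the function $e^{\ii th^\top s}$ minus its Taylor polynomial of degree $m_0-1$. Then
\[
\|F\|^2\le C\sum_me^{-\beta m^2}(C|t|)^{2m}\le\exp(C\log^2(2+|t|)).
\]
The Taylor polynomial contributes at most $C(1+|t|)^{m_0}$, since $\|p\|_H\le C$.
\end{proof}

\subsection{Formats of type II}

For $n\ge2$, put $\Lambda(t)=\log(n(2+|t|))$. Call a real function $f$ \emph{tame} on $\Omega$ if $\log\|e^{\ii tf}\|_{H(\Omega)}\le\Lambda(t)^C$ for all $t$. Call a matrix tame if its entries are.

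\begin{proposition}\label{prop:II}
In type II, $p$ is tame on $K$.
\end{proposition}

By \eqref{eq:N}, this gives $\theta\le\log^C(2n\ell)/\ell$, and hence the second upper bound of Theorem \ref{thm:main}.

\begin{proof}
We start with a consequence of Lemma \ref{lem:calc}.
\begin{itemize}
\item[$(*)$] Fix $t$. If $f$ is an entry of a product of $O(\Lambda(t))$ matrices that are tame and of norm at most $C$ on $\Omega$, then $\log\|e^{\ii tf}\|_{H(\Omega)}\le\Lambda(t)^{C}$, with a larger $C$.
\end{itemize}
Indeed, regard $e^{\ii tf}$ as a function of the $O(\Lambda(t))$ entries of the factors. It is bounded by a constant on a complex neighborhood of radius $\delta=e^{-C\Lambda(t)}$, and tameness allows $\log A\le\log^C(n/\delta)$ in the lemma.

\textbf{Clocks.} Put $\M$ in block triangular form, with diagonal blocks $\pi_l$ and moduli $\chi_l$ as in Lemma \ref{lem:struct}(c). Let $\gamma_{l,i}\in[1,C]$ be the supremum of $\chi_l(P_J)$ over all controls and all intervals ending at $i$, including the empty one. Let $\tau_{l,i}(x_i)$ be
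\[
\min\{1,\,-\log(\chi_l(P_i)\gamma_{l,i-1}/\gamma_{l,i})\}\in[0,1],
\]
rounded down to a multiple of $1/n$. Put $\tau_l(J)=\sum_{i\in J}\tau_{l,i}$. Then:
\begin{enumerate}
\item[(i)] $\chi_l(P_J)\le Ce^{-\tau_l(J)}$, and $\chi_l(P_J)\ge1/C$ whenever $\tau_l(J)<1$.
\item[(ii)] The entries of $e^{\tau_l(J)}\pi_l(P_J)$ have $H$-norm at most $C$, since the norms of the factors telescope.
\item[(iii)] $\|\varphi(\tau_l(J))\|_H\le(n^2+1)\sup|\varphi|$ for every function $\varphi$. To see this, expand in characters of $n\tau_l(J)$ modulo $n^2+1$. Each character is a product of unimodular functions of one variable.
\end{enumerate}

Consider the action of $P_J$ on a fixed subquotient $W$ of $\R^r$. It can be put in block triangular form with diagonal blocks among the $\pi_l$. Expand the product according to the fewer than $r$ times at which the block index changes. There are at most $n^C$ terms. Each is a product of single-core blocks and at most $r$ factors $\pi_l(P_{J'})$. By (ii) and (iii), the entries have $H$-norm at most $n^C$. Moreover:
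\begin{enumerate}
\item[(iv)] Suppose that $J$ contains $L$ fixed disjoint intervals, on each of which $\tau_l\ge1$ throughout $\Omega$ for every $\pi_l$ occurring in $W$. Then the entries of $P_J$ on $W$ have $H(\Omega)$-norm at most $n^Ce^{-L/r}$.
\end{enumerate}
Indeed, in each term some $J'$ contains at least $L/r-1$ of these intervals. Apply (ii) to that factor, and (iii) with $\varphi(\tau)=e^{-\tau}1_{\tau\ge L/r-1}$.

\textbf{Induction.} For a set $Z$ of block indices, let $\Omega(Z,J)$ be the set of controls with $\tau_l(J)<1$ for all $l\in Z$. We prove by downward induction on $Z$ that $P_J$ is tame on $\Omega(Z,J)$ for every $J$. The case $Z=\emptyset$ gives the proposition. If $Z$ contains all indices, the claim follows from (i) and Lemma \ref{lem:inv}.

Otherwise fix $t$, and let $L=\lceil C_1\Lambda(t)\rceil$ for a large constant $C_1$. Call an interval \emph{full} if $\tau_l\ge1$ on it for all $l\notin Z$. Successively remove $L$ shortest full intervals from the beginning of $J$, and then $L$ from the end. Stop early if what remains is not full.

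Each removed interval consists of one endpoint and an interval that is not full. For each of these non-full intervals, and for the remainder in case of an early stop, record the least $l\notin Z$ with $\tau_l<1$. The procedure has at most $n^{CL}$ outcomes. Each is described by $O(L)$ inequalities on clocks, so by (iii) its indicator has $H$-norm at most $n^{CL}$. By \eqref{eq:cases}, it suffices to bound the exponentials on the part $\Omega$ of $\Omega(Z,J)$ with one given outcome.

On $\Omega$, the products over the recorded non-full intervals are tame by induction. Single cores are tame as well. If the procedure stopped early, $(*)$ finishes the argument.

\textbf{Long products.} Otherwise $P_J=AQB$, where $A$ and $B$ are each products over $L$ consecutive full intervals. Group these intervals into batches of constant size. By (i), the products over runs of consecutive batches lie in the compact set
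\[
\{A'\in\M:\ \|A'\|\le M,\ \ \chi_l(A')\ge1/C\ (l\in Z),\ \ \chi_l(A')\le1/2\ (l\notin Z)\}.
\]
For large $C_1$, Lemma \ref{lem:ramsey} shows that this set contains an idempotent $E$. We fix one for each $Z$. It satisfies $\pi_l(E)=I$ for $l\in Z$ and $\pi_l(E)=0$ otherwise.

As in Sarason's description of multiplicative compressions \cite{Sar}, put $W''=\operatorname{span}(\M E\R^r)$ and $W'=(I-E)W''$. Both are invariant, the second because $E\M(I-E)\M E=0$. The matrix $E$ acts as the identity on $W''/W'$ and as zero on $W'$ and $\R^r/W''$. So the blocks of $W''/W'$ have indices in $Z$, and those of the other two spaces have indices outside $Z$.

The compression $EQE$ is the product of the compressed cores and represents $Q$ on $W''/W'$. By (i), its determinant on the image of $E$ is bounded away from zero. It is therefore tame by Lemma \ref{lem:inv}, and $(*)$ applies to $A(EQE)B$.

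Let $\Pi$ be a projection onto $W''$. Then
\[
AQB-AEQEB=A\big[(I-E)QEB+Q(I-E)\Pi B\big]+AQ(I-E)(I-\Pi)B .
\]
The bracket has its range in $W'$, so the first term involves $A$ only through its action on $W'$. The second term involves $B$ only through its action on $\R^r/W''$. By (iv), every entry $f$ of the difference satisfies
\[
\|f\|_{H(\Omega)}\le n^Ce^{-L/r}\le1/(1+|t|)
\]
when $C_1$ is large. The power series then gives $\|e^{\ii tf}\|_{H(\Omega)}\le e$. This completes the induction. It has at most $r$ levels, so the final exponent is a constant.
\end{proof}

\subsection{Arbitrary formats}

The polynomials of degree at most $\ell$ in $s$ form a space of dimension at most $(\ell+1)^r$. At time $i$, give it the supremum seminorm over the reachable states. Composition with $P_i(x_i)$ is a contraction from time $i$ to time $i-1$. By John's theorem, each seminorm is within a factor $(\ell+1)^{r/2}$ of a Hilbertian one. Hence $\|q(p)\|_H\le(\ell+1)^{r(n+1)/2}$. Proposition \ref{prop:transfer} applies with $\theta\le Cn\log(2\ell)/\ell$ and gives the third upper bound.

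\section{Lower bounds}\label{sec:lower}

We construct pseudo-trajectories from the gradings of Lemma \ref{lem:struct}. For convenience we maximize, leave $h$ unnormalized, and let the controls range over compact intervals. A sign change and fixed rescalings restore our conventions. The matrices $X,Y$ are nilpotent, so all cores below are polynomial of bounded degree. All partial products, and all states of the pseudo-trajectories, are bounded by a constant $M_0$.

\subsection{Noncentral idempotents}

\begin{proposition}\label{prop:log}
If $\M$ is not of type I, then $k(n,\varepsilon_0)\ge c\log n$.
\end{proposition}

\begin{proof}
We treat the two cases of Lemma \ref{lem:struct}(a).

\textbf{The case $YE\neq0$.} Alternate the cores
\[
\exp\big(\beta(1-a^j)Y\big)\lambda(a),\qquad\beta=0,1,
\]
with control $a\in[0,1]$. Since $\lambda(a)Y=a^jY\lambda(a)$, all products have the form $\exp(tY)\lambda(a)$ with $t,a\in[0,1]$. So the train is stable.

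Choose $s_0\in W_0$ with $Ys_0\ne0$. The states are $\exp(tY)s_0$, and the cores act by
\begin{equation}\label{eq:reset}
t\mapsto\beta+a^j(t-\beta).
\end{equation}
By the grading we can choose $h$ with $h^\top\exp(tY)s_0=t$. The true maximum is $1$. In two steps, any real $t$ can be left unchanged or sent to any point of $[0,1]$.

Lagrange interpolation at equispaced nodes gives a signed measure $\rho=\rho^+-\rho^-$ on $[0,1]$, of total variation at most $C^k$, with $\int f\,d\rho=f(2)$ whenever $\deg f\le2kr$. Let $\nu$ and $\nu'$ be the normalizations of $\rho^+$ and $\delta_2+\rho^-$. They give the same state moments up to degree $2k$, and $\nu'(\{2\})\ge C^{-k}$.

In each round of two steps, leave the mass at $t=2$ in place and redistribute the rest according to $\nu$. Then swap $\nu$ for $\nu'$. If $k\le c\log n$, the mass at $t=2$ reaches $3/4$ within $n$ steps. The objective value is then at least $3/2$.

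\textbf{The case $EX\ne0$.} Alternate the cores $\lambda(a)\exp(\pm(1-a^j)X)$, with $a\in[0,1]$. All products have the form $\lambda(a)\exp(bX)$ with $|b|\le1-a^j$. So the train is stable.

Choose $s_0\in W_j$ with $Xs_0\ne0$. The states are $yXs_0+zs_0$, and the cores act by
\[
(y,z)\mapsto\big(y\pm(1-a^j)z,\ a^jz\big).
\]
Take $y$ as the objective. Its true maximum is $1$. The first two steps reach every point of the triangle $|y|\le1-z$, $z\ge0$. Use them to put mass $3/4$ at $(1,0)$, and to spread mass $1/4$ evenly over an equispaced grid of $(2k+1)^2$ points in a fixed square inside the triangle.

Let $m=\lfloor n/2\rfloor-1$ and $\sigma=2/m$. For $|y|\le3$ and $\deg f\le2k$, interpolation expresses
\[
\tfrac12\big(f(y,\sigma)+f(y,-\sigma)\big)-f(y,0)
\]
as a combination of the grid values of $f$, with coefficients at most $C^k\sigma^2$ in modulus. A swap can therefore split the large atom at $(y,0)$ equally between $(y,\pm\sigma)$, while changing each grid mass by at most $C^k\sigma^2$.

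In the next two steps, send both halves to $(y+\sigma,0)$ by taking $a=0$ in the core of the matching sign. Take $a=1$ in all other cases. After $m$ rounds the large atom is at $(3,0)$. Each grid mass has changed by at most $4C^k/m$, so it stays nonnegative if $k\le c\log n$. The objective value is at least $9/4-1/4=2$.
\end{proof}

\subsection{Formats of type III}

\begin{lemma}\label{lem:measures}
Fix $t_0>0$. For $D\ge2$ and $0<\sigma\le c/D^2$, there are probability measures $\nu$ on $[0,t_0]$ and
\[
\nu'=\tfrac14(\delta_\sigma+\delta_{-\sigma})+\nu''
\]
with the same moments up to degree $D$. Here $\nu''\ge0$ is supported on $[0,t_0]$ and satisfies $\int t\,d\nu''\le C\sigma^2D^2$. The constants depend only on $t_0$.
\end{lemma}

\begin{proof}
Let $\Delta=[t_0/D^2,t_0]$. For $\deg f\le D$, write $f(t)=f(0)+tu(t)$. Markov's inequality, and Chebyshev's bound on growth outside an interval, give $|u'|\le CD^2\sup_\Delta|u|$ on $[-\sigma,\sigma]$. Hence
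\[
\big|\tfrac12(f(\sigma)+f(-\sigma))-f(0)\big|=\tfrac\sigma2|u(\sigma)-u(-\sigma)|\le C\sigma^2D^2\sup_\Delta|u| .
\]
By the Hahn--Banach theorem, this functional equals $\int_\Delta(f(t)-f(0))\,d\rho$ for a signed measure with $\int t\,d|\rho|\le C\sigma^2D^2$. In particular $|\rho|(\Delta)\le C\sigma^2D^4\le1$. Take
\[
\nu=\big(1-\tfrac12\rho^+(\Delta)\big)\delta_0+\tfrac12\rho^+,\qquad
\nu''=\tfrac12\big(1-\rho^-(\Delta)\big)\delta_0+\tfrac12\rho^-.\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:sqrt}
If $\M$ is of type III, then $k(n,\varepsilon_0)\ge c\sqrt n$.
\end{proposition}

\begin{proof}
Take $X,Y$ from Lemma \ref{lem:struct}(b), and regard $Z=EXYE\ne0$ as an operator on $W_0$. By the grading, $E\exp(yX)\exp(tY)E$ depends only on $yt$. Call it $\Phi(yt)$, so that $\Phi(z)=I+zZ+O(z^2)$ on $W_0$.

Choose a unit vector $s_0\in W_0$ and a vector $h$ with $h^\top s_0=1$ and $h^\top Zs_0>0$, replacing $X$ by $-X$ if necessary. Let $\beta\ge1$ satisfy $\|\Phi(z)-I\|\le\beta|z|$ for $|z|\le1$, and put $\kappa=\beta\|h\|\ge\beta$. For $m=\lfloor n/2\rfloor$ rounds, apply the two cores
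\[
(1-\kappa t)\exp(tY)E,\quad t\in[0,1/\kappa],\qquad\text{and then}\qquad E\exp(yX),\quad y\in[-1,1].
\]
One round acts on $W_0$ by the contraction $(1-\kappa t)\Phi(yt)$, so the train is stable. If $T$ is the sum of the controls $t$, the objective is at most
\[
e^{-\kappa T}\big(1+\|h\|(e^{\beta T}-1)\big)\le1,
\]
by Bernoulli's inequality.

Fix $\theta>0$ with $h^\top\exp(\theta Z/2)s_0>1$. Put $\sigma=\theta/m$ and $D=2kr$. For $k\le c\sqrt n$, Lemma \ref{lem:measures} applies with $t_0=1/\kappa$.

In each round, draw $t$ from $\nu$ independently of the state. Swap the resulting law for the one obtained by drawing $t$ from $\nu'$. This is allowed because the first core has degree at most $r$ in $t$. Then choose $y=\operatorname{sign}t$. Each round multiplies the norm of the state by at most $1+C\sigma$, so the states stay bounded. The mean of one round is
\[
\int(1-\kappa t)\Phi(|t|)\,d\nu'(t)=I+\tfrac\sigma2Z+O(\sigma^2D^2).
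\]
The objective value is therefore $h^\top\exp(\theta Z/2)s_0+O(D^2/m)$. It exceeds $1$ by a constant when $k\le c\sqrt n$ with $c$ small.
\end{proof}

This completes the proof of Theorem \ref{thm:main}.

\section{Applications}\label{sec:appl}

\subsection{Low-rank polynomials}

For CP polynomials no stability assumption is needed, and cancellation between the terms costs only a logarithm.

\begin{theorem}\label{thm:cp}
Let $p=\sum_{l=1}^r\prod_{i=1}^np_{l,i}(x_i)$ be nonconstant on $[-1,1]^n$, with $\deg p_{l,i}\le d$. Put $R=\max p-\min p$ and $S=\sum_l\prod_i\|p_{l,i}\|_\infty$. For the diagonal lifting, any valid ball constraints and $0<\varepsilon\le1/2$,
\[
p^*-p_k\le\varepsilon R\qquad\text{whenever}\qquad k\ge C\,\frac{dr}{\sqrt\varepsilon}\,\log\frac{4rS}{\varepsilon R},
\]
where $C$ is an absolute constant.
\end{theorem}

\begin{proof}
Give the functions on $[-1,1]$ with $F(0)=0$ the norm $\|F'\|_{L^2}$. The map $F\mapsto F(a\,\cdot)$ is a contraction for $|a|\le1$, and evaluation at $1$ has norm $1$. Taking $F(s)=e^{\ii ts}-1$ shows that
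\[
\|\exp(\ii t\,a_1(x_1)\cdots a_n(x_n))\|_H\le1+\sqrt2\,|t|\qquad\text{whenever }|a_i|\le1.
\]
Thus $\|e^{\ii tp}\|_H\le(1+2S|t|)^r$. Now \eqref{eq:N} gives $\log(2N)\le Cr\log(4r\ell S/R)$, and Proposition \ref{prop:transfer} applies.
\end{proof}

\subsection{Quantum optimal control}

Suppose that the cores are rotations or unitary gates, polynomial in the sine and cosine of a control angle. Lemma \ref{lem:inv} and \eqref{eq:N} show that the order $O(\varepsilon^{-1/2}\log(1/\varepsilon))$ suffices for any number of gates.

The same argument applies in any format when the full product and its inverse are uniformly bounded. This covers the cores $I+O(1/n)$ in the scalability study of \cite[Sec.~6.2]{BHK}. That family admits an order independent of $n$, although general trains of rank two require order at least $c\sqrt n$.

\subsection{Markov chains}

Stochastic matrices are $\sqrt r$-stable. With two states they lie in the algebra of matrices with constant column sums, which is conjugate to the triangular algebra. So polylogarithmic order suffices.

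Logarithmic order is also necessary. In \eqref{eq:reset} with $j=1$, read $t/2$ as the probability of the first state. This is a controlled Markov chain with optimum $1/2$, whose relaxations have value at least $3/4$ for $k\le c\log n$. The pseudo-trajectory consists of probability vectors, so adding simplex constraints does not help.

With three states, start in state 1 and alternate two steps. First move from 1 to 2 with probability $t$. Then return from 2 to 1 with probability $y$, and otherwise move to the absorbing state 3. After $m$ rounds, state 1 has probability
\[
\prod_{i=1}^m\big(1-t_i(1-y_i)\big)\le1.
\]
Use Lemma \ref{lem:measures} with $t_0=1$ and $\sigma=1/m$, choosing $y=0$ if $t<0$ and $y=1$ otherwise. For large $m$, balls of radius $4$ and $k\le c\sqrt m$, the relaxation has value at least $(1+\frac1{4m})^m\ge5/4$.

\section{Conclusion and perspectives}

The rank of a tensor train controls the size of its relaxations at a given order. The idempotents of its format control how that order grows with the length. They determine whether the relaxations of a given accuracy have linear, nearly linear or larger polynomial size.

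The exact exponents in types II and III remain open. The constants in types I and II come from a compactness argument and are not explicit in general. Our proofs also use the linearity of the dynamics in the state, so nonlinear compositions would need a different argument. A further question is whether the same three classes govern tree tensor networks.

\end{document}
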